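\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,float,amsmath,amsthm,amssymb,algorithmic,hyperref}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{remark}
\newtheorem{claim}{Claim}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks
\title{Solving Integer Programs with Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

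\begin{document}
\maketitle

\begin{abstract}
Consider an integer program $Ax\le b$, $x\in\Z^d$, with at most $n$ constraints, each held by a different person, and with integer entries bounded by $U$. We construct an $(\epsilon,\delta)$-differentially private mechanism that, with probability $1-\beta$, returns an integer point violating at most
\[
\OPT+O\Big(\frac d\epsilon\,\log^4(2d)\,\log^2\frac{nd\log(2U)}{\epsilon\delta\beta}\Big)
\]
constraints. Here $\OPT$ is the fewest violations of any integer point, so it is zero for feasible programs. The additive term matches the $\Omega(d/\epsilon)$ lower bound up to the logarithmic factors shown. The exponential mechanism, by comparison, gives $O(d^2\log(dU)/\epsilon)$. The same guarantee holds for mixed-integer programs, and hence for linear programs without any margin. The result is information-theoretic, and we claim no bound on the running time. The mechanism samples a solution together with a rescaling of the constraints that it never reveals.
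\end{abstract}

\section{Introduction}

In many allocation and scheduling problems, each constraint comes from a different person and the variables must be integers. A published solution can expose the constraints that shaped it. Differential privacy prevents this, but no private solver can always satisfy every constraint. The basic question is how many violations privacy forces.

For real variables this question goes back to Hsu, Roth, Roughgarden and Ullman \cite{HRRU14}. Kaplan et al.\ \cite{KMM25} solved general feasible linear programs in polynomial time with $\tilde O(d^9/\epsilon)$ violations. Ene, Nguyen, Nguyen and Vladu \cite{ENNV25} reduced this to $\tilde O(d^4/\epsilon)$ using a private rescaling perceptron. They left open the gap to the lower bound, which is linear in $d$, and later reached $\tilde O(d^2/\epsilon)$ \cite{ENNV26}.

These solvers do not produce integer points. Nor can their output simply be rounded, since rounding inside a thin polyhedron requires knowing its shape, and the shape is private. For general integer programs, the best earlier guarantee we know of comes from the exponential mechanism \cite{MT07}. Solutions may need coordinates as large as $(dU)^{\Theta(d)}$, so that mechanism loses $O(d^2\log(dU)/\epsilon)$ constraints. We show that the true cost of privacy is nearly linear in $d$, even with integer variables and even for infeasible programs.

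\subsection{Our contribution}

Throughout, $\epsilon\in(0,1]$ and $\delta,\beta\in(0,\frac12)$. The number $n$ is a public upper bound on the number of constraints. All entries of $A$ and $b$ are integers of absolute value at most a public bound $U\ge1$. Put
\[
\Gamma=\frac d\epsilon\,\log^4(2d)\,\log^2\frac{nd\log(2U)}{\epsilon\delta\beta}.
\]

\begin{thm}\label{thm:main}
There is an $(\epsilon,\delta)$-differentially private mechanism that, given $Ax\le b$, outputs a point of $\Z^d$. With probability at least $1-\beta$, this point violates at most $\OPT+O(\Gamma)$ constraints, where $\OPT$ is the minimum number violated by a point of $\Z^d$.
\end{thm}

Compared with the exponential mechanism, this saves a factor of $d$ up to logarithms, and it replaces $\log U$ by $(\log\log U)^2$. The next theorem allows real variables and public constraints such as $x\ge0$.

\begin{thm}\label{thm:mixed}
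Theorem \ref{thm:main} holds with $\Z^d$ replaced by $\Z^m\times\R^{d-m}$, for any $0\le m\le d$. One may also impose up to $n$ public constraints, with integer entries bounded by $U$, that have a common solution in this set. With probability at least $1-\beta$, the output then satisfies all public constraints and violates at most $\OPT+O(\Gamma)$ private ones. Here $\OPT$ is taken over the points that satisfy the public constraints.
\end{thm}

We can also optimize with no loss in objective value.

\begin{cor}\label{cor:opt}
Let $c\in\Z^d$ be public, with $\|c\|_\infty\le U$. There is an $(\epsilon,\delta)$-differentially private mechanism with the following guarantee whenever $\max\{\ip cx: Ax\le b,\ x\in\Z^d\cap[-U,U]^d\}$ is feasible. With probability at least $1-\beta$, it outputs a point of $\Z^d\cap[-U,U]^d$ whose objective value is at least the optimum and which violates $O(\Gamma)$ constraints.
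\end{cor}

For $\delta\le\epsilon/30$, every private mechanism violates $\Omega(d/\epsilon)$ constraints in expectation on some feasible program with $U=1$. This is standard (compare \cite{KMM25,CZ26}), and Appendix \ref{app:lower} recalls the argument. For small $\delta$ some dependence on $U$ is also unavoidable, since the bound must grow like $\log^*U$ already for $d=1$ \cite{BNSV15}.

Our results concern the number of violations and not the running time. For integer programs, no polynomial-time algorithm has the guarantee of Theorem \ref{thm:main} unless $\mathrm{NP}\subseteq\mathrm{BPP}$, because repeating each constraint polynomially many times forces an exact solution. For linear programs, Theorem \ref{thm:mixed} has a better dependence on $d$ than \cite{ENNV25,ENNV26}. Those algorithms, however, are efficient, and their bounds do not involve $n$.

\subsection{Our techniques}

The exponential mechanism pays for the logarithm of the number of candidate points. We would rather pay for the number of \emph{regions} that the constraints distinguish. Given a point and an ellipsoid around it, we rescale space so that the ellipsoid becomes a ball, and we shorten each rescaled row to length at most one. The second moment matrix $\mu$ of these rows measures how many constraints cut the ellipsoid in each direction. If $\mu\succeq I$, the ellipsoid is pinned down by $d$ constraints and $d$ scales. We give each such ellipsoid about unit mass, spread over its lattice points. The total mass is then only $e^{\tilde O(d)}$.

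This prior depends on the data, and it changes abruptly when an ellipsoid is pinned by a single constraint. Such \emph{fragile} configurations must therefore be made unlikely. One could demand $\tilde\Omega(d/\epsilon)$ cutting constraints in every direction, so that a reward for robustness outweighs the entire mass $e^{\tilde O(d)}$. That would cost about $d^2/\epsilon$ violations.

We demand only a polylogarithmic multiple of $1/\epsilon$ in each direction, and compare each fragile configuration with nearby ones, in the style of a Peierls argument \cite{Pei36}. The comparison has three parts.
\begin{enumerate}
\item A fragile ellipsoid can be stretched in some number $r$ of directions so that its energy drops by a large multiple of $r$ (Lemma \ref{lem:rescale}).
\item The stretch has a description whose length is small compared with the energy gained. The description is relative to a random subset of the constraints, which appears only in the analysis.
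\item A correlation inequality for Gaussians on lattices compares the number of lattice points before and after the stretch. It loses a factor exponential in $r$, and not in $d$.
\end{enumerate}

\subsection{Related work}

\textbf{Private linear programming.} Besides the works above, Chu and Zhang \cite{CZ26} and Ene et al.\ \cite{ENNV26} obtain $\tilde O(d^{3/2}\sqrt{\log(1/\rho)}/\epsilon)$ violations for programs with margin $\rho>0$. These rescaling algorithms privatize their changes of coordinates. Our rescaling stays hidden, as the covariance does in the mean estimators of Brown et al.\ \cite{BGSUZ21}.

\textbf{Private learning of halfspaces.} Inefficient methods satisfy most constraints of a feasible real system once there are $\tilde O(d^{2.5}2^{O(\log^*U)})$ of them \cite{KMST20}, or $\tilde O(d^{5.5}\log^*U)$ of them \cite{NTY25}; see also \cite{KT26}. The methods of \cite{KMST20,NTY25} depend more mildly on $U$ than ours, but they rely on convex combinations of solutions. Moran and Yan \cite{MY26} privately learn Littlestone classes with a nearly linear bound and derive a solver for linear equations. The Littlestone dimension of halfspaces over a grid, however, grows as $d^2\log U$.

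\textbf{Tools.} The function minimized in Lemma \ref{lem:rescale} is of the kind used for scatter estimation \cite{KT91} and for Forster's transform \cite{For02}. The idea of shrinking a few rows until none is influential appears in \cite{CLM15}. We use Gaussian estimates of Banaszczyk \cite{Ban93} and the correlation inequality of Regev and Stephens-Davidowitz \cite{RS17}. The rounding in Section \ref{sec:mixed} follows the use of Diophantine approximation by Frank and Tardos \cite{FT87}.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} The $i$-th row of $A$ is $a_i$, and $\viol(x)$ is the number of $i$ with $\ip{a_i}x>b_i$. We write $\log$ for the binary logarithm. Square matrices are real and symmetric, $\preceq$ is the positive semidefinite order, and $X_+$ is the positive part of $X$.

\textbf{Differential privacy.} Two programs, each with at most $n$ constraints, are neighbors if one results from adding a constraint to the other. A mechanism $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in\mathcal O]\le e^\epsilon\Pr[\mathcal A(D')\in\mathcal O]+\delta$ for all neighbors $D,D'$ and all events $\mathcal O$.

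\textbf{Integer programs.} Let $U_0=((d+1)U)^{d+1}$. A nonempty polyhedron defined by some of our constraints is the sum of a polytope in $[-U_0,U_0]^d$ and a cone generated by integer vectors in $[-U_0,U_0]^d$ \cite[Section 17.1]{Sch86}. Write a point of the polyhedron using at most $d$ generators of the cone, and subtract the integer parts of their coefficients. This gives the following bound.

\begin{fact}\label{fact:size}
A subsystem that has a solution in $\Z^m\times\R^{d-m}$ has one of Euclidean norm at most $(d+1)^2U_0$.
\end{fact}

\textbf{Spanners and sampling.} The first fact below follows by choosing a basis of maximum volume.

\begin{fact}[\cite{AK08}]\label{fact:spanner}
Every finite set of vectors in an $r$-dimensional space has a \emph{spanner}: a subset of at most $r$ vectors of which every vector in the set is a linear combination with coefficients in $[-1,1]$.
\end{fact}

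\begin{fact}[Matrix Chernoff bound \cite{Tro12}]\label{fact:chernoff}
Let $X$ be a sum of independent $d\times d$ positive semidefinite matrices of norm at most $1$. If $\E X\succeq kI$, then $X\succeq\frac k2I$ with probability at least $1-de^{-k/8}$.
\end{fact}

\textbf{Gaussians.} We work on the group $G=\Z^d\times\CC^d$. Integrals over $G$ use counting measure times Lebesgue measure. For $p=(x,y)$ let $\|p\|_Q^2=x^\top Qx+y^*Qy$ and $\|p\|=\|p\|_I$. For a parameter $\eta\in(0,1]$, fixed later, define
\[
\rho_Q(x,y)=\exp\big(-\eta^{-1}x^\top Qx-y^*Qy\big).
\]
For $Q\succ0$ let $\Theta(Q)=\int_G\rho_Q$, and let $\cD_Q$ be the distribution with density $\rho_Q/\Theta(Q)$. The following known properties are proved in Appendix \ref{app:gauss}.

\begin{fact}\label{fact:gauss}
Let $0\prec Q\preceq Q'$ and $C\succeq0$.
\begin{enumerate}
\item[(a)] $\Theta(Q')\le\Theta(Q)\le(\det Q'/\det Q)^{3/2}\,\Theta(Q')$.
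\item[(b)] If $\Phi$ is a nonnegative quadratic polynomial on $\R^d\times\CC^d$ whose quadratic part is $-\ln\rho_Q$, then $\int_Ge^{-\Phi}\le\Theta(Q)$.
\item[(c)] Let $q=(w,u)\sim\cD_Q$, $a\in\R^d$ and $\sigma^2=a^\top Q^{-1}a$. Then $w$ and $u$ are independent, $\ip au$ is a rotation-invariant complex Gaussian with $\E|\ip au|^2=\sigma^2$, and $\E\ip aw^2\le\eta\sigma^2/2$. Also $\|q\|_Q^2\le-\ln\rho_Q(q)$ and $\E[-\ln\rho_Q(q)]\le2d$.
\item[(d)] $\Theta(Q+C)/\Theta(Q)\le\Theta(Q'+C)/\Theta(Q')$.
\end{enumerate}
\end{fact}

\section{A Private Mechanism for Integer Programs}\label{sec:main}

\subsection{Algorithm}

The mechanism takes a public radius $R\ge1$. It competes with $\OPT_R$, the minimum of $\viol$ over integer points of norm at most $R$. Its parameters are
\begin{gather*}
\nu=C_0\Big(\frac{nd\log(2UR)}{\epsilon\delta\beta}\Big)^2,\qquad \Lambda=\ln\nu,\qquad \eta=\nu^{-4},\qquad \ell=8\Lambda^2,\qquad N=e^{2\ell},\\
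L=2\lceil\log d\rceil+6,\qquad \gamma=\frac{\epsilon}{24L^2},\qquad \Delta=\frac{2000L\Lambda^2}{\gamma},\qquad K=L\Delta .
\end{gather*}
Here $C_0$ is a sufficiently large absolute constant, so powers of $\nu$ absorb constant factors. In particular $nd\le\sqrt\nu$, $1/\gamma\le Kd\le\nu^{2/3}$ and $\log n+3\le\Lambda$.

For a point $p=(x,y)\in G$ and a matrix $M\succ0$, define
\[
s_i=b_i+\tfrac12-\ip{a_i}x,\qquad t_i=\sqrt{s_i^2+|\ip{a_i}y|^2},\qquad \omega_i=\sqrt{t_i^2+a_i^\top Ma_i}.
\]
Constraint $i$ is satisfied exactly when $s_i>0$, and $\omega_i\ge t_i\ge\frac12$ always. The matrix $M$ describes an ellipsoid around $p$. The auxiliary coordinate $y$ lets $p$ move away from a hyperplane even when the lattice prevents $x$ from moving. Let
\[
H=\frac I{R^2}+\sum_i\frac{a_ia_i^\top}{\omega_i^2},\qquad \mu=M^{1/2}HM^{1/2}.
\]
Each constraint contributes to $\mu$ a rank-one term of trace at most $1$, and
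\begin{equation}\label{eq:trace}
\tr\mu=\frac{\tr M}{R^2}+\sum_i\Big(1-\frac{t_i^2}{\omega_i^2}\Big).
\end{equation}
We call $M$ \emph{admissible} at $p$ if $\mu\succeq I$, or equivalently if $M^{-1}\preceq H$.

The energy of a pair $(p,M)$ has three main ingredients:
\[
D_k(\mu)=\tr(kI-\mu)_+,\qquad c_i=1-\frac{\max(s_i,0)^2}{\omega_i^2},\qquad \psi_i=\min\Big\{1,\frac1\ell\ln\frac{\omega_i}{t_i}\Big\}.
\]
The deficit $D_k$ penalizes directions cut by fewer than $k$ constraints. It is nonincreasing in $\mu$ and $1$-Lipschitz in the trace norm. The cost $c_i\in[0,1]$ equals $1$ when $x$ violates constraint $i$. The cost $\psi_i\in[0,1]$ penalizes $p$ for being very close to hyperplane $i$, relative to the size of the ellipsoid. Set
\begin{align}
E(p,M)&=\gamma\Big[8L\sum_{j=1}^LD_{j\Delta}(\mu)+\frac{\tr M}{R^2}+\sum_i(c_i+\psi_i)\Big]+\frac{\|p\|^2}{R^2},\label{eq:energy}\\
f(p)&=\max_{M\text{ admissible at }p}\ \frac{e^{-E(p,M)}}{\Theta(NM^{-1})},\qquad\qquad Z=\int_Gf.\label{eq:f}
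\end{align}
The maximum is attained. Indeed, the admissible set is closed, contains $R^2I$, and is bounded below by $(R^{-2}I+4\sum_ia_ia_i^\top)^{-1}$, while the objective tends to zero as $\tr M\to\infty$.

\begin{algorithm}[H]
\caption{$\mathsf{PrivateIntegerSolver}$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Input: constraints $(A,b)$ and public parameters $n,U,R,\epsilon,\delta,\beta$
\STATE Sample $(x,y)\in G$ with density $f/Z$, where $f$ and $Z$ are given by (\ref{eq:f})
\STATE return $x$
\end{algorithmic}
\end{algorithm}

Both parts of the analysis use the next lemma, which also shows that $0<Z<\infty$. It is proved in Section \ref{sec:utility}.

\begin{lem}\label{lem:mass}
Let $W=\int_Ge^{-\|p\|^2/(2R^2)}\sup_M\Theta(NM^{-1})^{-1}\,dp$, where the supremum is over the matrices admissible at $p$. Then
\[
e^{-\gamma(\OPT_R+5Kd)}\le Z\le W\le N^{2d}.
\]
\end{lem}

\textbf{Lists.} We describe ellipsoids by short lists. A \emph{list} $\cJ$ is a set of pairs $(i,h)$, where the $i$ are distinct constraints and each $h$ is a power of two in $[\frac12,\nu^2UR]$. There are at most $\nu$ possible pairs, and so at most $\nu^j$ lists of size $j$. Define
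\[
C_\cJ=\sum_{(i,h)\in\cJ}\frac{a_ia_i^\top}{h^2},\qquad \phi_\cJ(p)=\exp\Big(-\sum_{(i,h)\in\cJ}\frac{s_i^2+\eta|\ip{a_i}y|^2}{h^2}\Big).
\]
The quadratic part of $-\ln\phi_\cJ$ is $-\ln\rho_{\eta C_\cJ}$. If $t_i(p)\le h$ for all $(i,h)\in\cJ$, then $\phi_\cJ(p)\ge e^{-|\cJ|}$.

\subsection{Privacy analysis}

\begin{prop}\label{prop:privacy}
Algorithm \ref{alg:main} is $(\epsilon,\delta)$-DP.
\end{prop}

Call $p$ \emph{fragile} if no maximizer in (\ref{eq:f}) has $\mu\succeq2I$. The main step is to show that fragile points are rare.

\begin{lem}\label{lem:fragile}
For every input, the fragile points have probability at most $4/\nu$ under $f/Z$.
\end{lem}

\begin{proof}[Proof of Proposition \ref{prop:privacy}]
Let $\bar f$ and $\bar Z$ belong to the input with one more constraint. Fix $(p,M)$. The new constraint adds to $\mu$ a positive semidefinite matrix of trace at most $1$. This lowers the deficit part of the energy by at most $8L^2\gamma=\epsilon/3$. The new costs raise the energy by at most $2\gamma$. So the energy changes by at most $\epsilon/3$.

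An admissible matrix stays admissible when the constraint is added, so $\bar f\ge e^{-\epsilon/3}f$ everywhere. If $p$ is not fragile for the larger input, one of its maximizers stays admissible when the constraint is removed, so $\bar f(p)\le e^{\epsilon/3}f(p)$. Lemma \ref{lem:fragile} now gives $e^{-\epsilon/3}Z\le\bar Z\le e^{\epsilon/3}Z/(1-4/\nu)$. If an event has probabilities $\tau$ and $\bar\tau$ under the two inputs, then
\[
\bar\tau\le e^{2\epsilon/3}\tau+4/\nu\qquad\text{and}\qquad \tau\le e^{2\epsilon/3}\bar\tau/(1-4/\nu).
\]
The proposition follows because $4/\nu\le\min\{\delta,\epsilon/10\}$.
\end{proof}

To prove Lemma \ref{lem:fragile}, we first improve the ellipsoid while keeping the point fixed.

\begin{lem}[Rescaling]\label{lem:rescale}
Suppose $\mu(p,M)\not\succeq2I$. Then there is $M'\succeq M$ such that $r=\operatorname{rank}(M'-M)\ge1$ and
\[
\mu(p,M')\succeq\Delta I,\qquad E(p,M')\le E(p,M)-\gamma Kr.
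\]
\end{lem}

\begin{proof}
We have $D_\Delta(\mu)\ge\Delta/2$ and $D_{L\Delta}(\mu)\le dL\Delta$. Since $2^{L-2}\ge dL$, some $k\in\{\Delta,2\Delta,\dots,(L-1)\Delta\}$ satisfies $D_{k+\Delta}(\mu)\le2D_k(\mu)$. Let $M'$ minimize
\begin{equation}\label{eq:F}
F_k(X)=\frac{\tr X}{R^2}+\sum_i\ln(t_i^2+a_i^\top Xa_i)-k\ln\det X
\end{equation}
over $X\succeq M$. A minimizer exists because $F_k\to\infty$ as $\tr X\to\infty$. Primes denote quantities evaluated at $(p,M')$.

The gradient at $M'$ is $Y=H'-kM'^{-1}$. Optimality gives $Y\succeq0$ and $\tr(Y(M'-M))=0$, and hence $Y(M'-M)=0$. In particular $\mu'\succeq kI\succeq\Delta I$. Thus $M'\ne M$ and $r\ge1$.

\emph{The deficits.} The spectra of $\mu$ and $\mu'$ are those of $MH$ and $M'H'$, so they are invariant under a linear change of variables. Choose coordinates in which $M=I$, so that $\mu=H$. Let $V$ be the range of $M'-I$. Then $M'$ is the identity on $V^\perp$, and $Y$ vanishes on $V$. Writing subscripts for compressions to subspaces, and using $H'\preceq H$, we get
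\[
\mu'=kI_V\oplus H'_{V^\perp},\qquad H'_{V^\perp}\preceq\mu_{V^\perp}.
\]
Also $\tr\mu'\ge\tr\mu$ by (\ref{eq:trace}). Therefore
\[
\tr\mu_V=\tr\mu-\tr\mu_{V^\perp}\le\tr\mu'-\tr H'_{V^\perp}=kr .
\]
It follows that $D_{k+\Delta}(\mu)\ge(k+\Delta)r-\tr\mu_V\ge\Delta r$, and so $D_k(\mu)\ge\Delta r/2$.

For $\lambda\le k$ we have $D_\lambda(\mu')=0$. For $\lambda>k$ we have
\[
D_\lambda(\mu')=\lambda d-\tr\mu'+\tr(H'_{V^\perp}-\lambda I)_+\le\lambda d-\tr\mu+\tr(\mu-\lambda I)_+=D_\lambda(\mu).
\]
So no deficit increases, and $8L\sum_jD_{j\Delta}$ drops by at least $8L\cdot\Delta r/2=4Kr$.

\emph{The other terms.} Return to the original coordinates and put $\xi_i=1-\omega_i^2/\omega_i'^2$. Since $Y(M'-M)=0$,
\[
\frac{\tr(M'-M)}{R^2}+\sum_i\xi_i=\tr\big((M'-M)H'\big)=k\tr\big((M'-M)M'^{-1}\big)\le Kr.
\]
We have $c_i'-c_i\le\xi_i$ and $\psi_i'-\psi_i\le\min\{1,-\ln(1-\xi_i)\}\le2\xi_i$. So the remaining terms in the bracket of (\ref{eq:energy}) rise by at most $3Kr$ in total.
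\end{proof}

Next we move the point. Short steps barely affect $E^0=E-\gamma\sum_i\psi_i$.

\begin{claim}\label{claim:short}
Suppose $\tr M\le\nu^2R^2$, $\|p\|^2\le\nu R^2$ and $\|q\|_{M^{-1}}\le\eta$. Replacing $p$ by $p+q$ changes each $\omega_i$ by a factor within $1\pm\eta$, changes $\mu$ by a factor within $1\pm3\eta$ in the order $\preceq$, and changes $E^0$ by at most $\frac12$.
\end{claim}

\begin{proof}
The vector $(s_i,\ip{a_i}y,(a_i^\top Ma_i)^{1/2})$ has length $\omega_i$. By Cauchy--Schwarz it moves by at most $\eta(a_i^\top Ma_i)^{1/2}\le\eta\omega_i$. This gives the first two statements. It also shows that $c_i$ changes by at most $4\eta$, and that $\mu$ changes by at most $3n\eta$ in trace norm. Finally $\|q\|\le\eta\nu R$, so $\|p\|^2/R^2$ changes by $O(\eta\nu^{3/2})$.
\end{proof}

We now define functions of total mass at most $Z$ that will dominate $f$ on the fragile points. Fix a set $T$ of constraints and two lists $\cI,\cJ$. For $p,p'\in G$ let
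\begin{gather*}
P(p)=\frac I{R^2}+C_\cI+\sum_{i\in T,\ i\text{ not listed in }\cI}\frac{a_ia_i^\top}{t_i(p)^2},\qquad Q(p)=\nu^{11}P(p),\\
\kappa(p,p')=\frac{\rho_{Q(p)}(p'-p)}{\Theta(Q(p))},\qquad \alpha(p)=\frac{\Theta(Q(p)+\eta C_\cJ)}{\Theta(Q(p))},\\
g_{T,\cI,\cJ}(p)=\phi_\cJ(p)\int_G\frac{\kappa(p',p)}{\alpha(p')}\,f(p')\,dp'.
\end{gather*}
Fact \ref{fact:gauss}(b) gives $\int_G\phi_\cJ(p)\kappa(p',p)\,dp\le\alpha(p')$ for every $p'$. Hence
\begin{equation}\label{eq:gmass}
\int_Gg_{T,\cI,\cJ}\le Z .
\end{equation}

\begin{lem}\label{lem:transport}
Let $p$ be fragile, and suppose it has a maximizer $M$ with $E(p,M)\le\nu$. Let $T$ contain each constraint independently with probability $8L/\Delta$. With probability at least $\frac12$, there are lists $\cI,\cJ$ such that
\[
f(p)\le\nu^{-1-2|\cI|-2|\cJ|}\,g_{T,\cI,\cJ}(p).
\]
\end{lem}

\begin{proof}
Take $M'$ and $r$ from Lemma \ref{lem:rescale}. The symbols $t_i$, $\omega_i$ and $\omega_i'$, written without arguments, refer to $p$, $(p,M)$ and $(p,M')$. Since $E(p,M')\le\nu$, we have $\tr M'\le\nu^2R^2$ and $\|p\|^2\le\nu R^2$. Hence $\frac12\le\omega_i\le\omega_i'\le\nu^2UR/2$. These numbers can therefore be rounded either way to powers of two that are allowed in lists.

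\emph{Step 1: the list $\cI$.} Let $S_j=\{i:\omega_i'/t_i\ge\nu^{8j}\}$. These sets are nested and have at most $n$ elements. So $|S_j|\le2|S_{j+1}|$ for some integer $1\le j\le\log n+2$. Put $S=S_j$, $S^+=S_{j+1}$ and $\theta=\nu^{8j}$. Note that $\nu^8\theta\le e^\ell$.

Consider the random matrix
\[
M'^{1/2}\Big(\frac I{R^2}+\sum_{i\in T}\frac{a_ia_i^\top}{\omega_i'^2}\Big)M'^{1/2}.
\]
Its expectation dominates $(8L/\Delta)\mu(p,M')\succeq8LI$. Split its deterministic term into pieces of norm at most $1$ and apply Fact \ref{fact:chernoff}. The matrix dominates $I$ with probability at least $1-de^{-L}\ge\frac34$. By Markov's inequality, $|T\cap S|\le32L|S|/\Delta$ with probability at least $\frac34$. Fix a set $T$ with both properties.

Let $\cI$ list each $i\in T\cap S$ with $\omega_i'$ rounded down to a power of two. Then
\begin{equation}\label{eq:P}
M'^{-1}\preceq P(p)\preceq\nu\theta^2M'^{-1}.
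\end{equation}
The left inequality holds because the denominator of each $i\in T$ in $P(p)$ is at most $\omega_i'^2$. The right one holds because $\tr(M'P(p))\le\nu^2+4n+n\theta^2\le\nu\theta^2$.

\emph{Step 2: the list $\cJ$.} Use coordinates in which $M=I$, and let $V$ be the range of $M'-I$. The vectors $v_i=a_i/\omega_i$ have norm at most $1$. Take a spanner of their projections $\bar v_i$ onto $V$. Let $\cJ$ list its indices with $\omega_i$ rounded up to a power of two. Then $|\cJ|\le r$ and $\phi_\cJ(p)\ge e^{-r}$.

Suppose $\xi\in\R^d$ satisfies $\xi^\top(M'^{-1}+C_\cJ)\xi\le1$. Its component in $V^\perp$ has norm at most $1$. For listed $i$ we have $|\ip{v_i}\xi|\le2$, so $|\ip{\bar v_i}\xi|\le3$. Therefore $|\ip{v_i}\xi|\le3r+1\le4d$ for every $i$. In the original coordinates, admissibility and the bound $R^{-2}I\preceq\nu^2M'^{-1}$ now give
\[
M^{-1}\preceq H\preceq(\nu^2+16nd^2)(M'^{-1}+C_\cJ).
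\]
Consequently $NM^{-1}+\eta C_\cJ\preceq N^2(NM'^{-1}+\eta C_\cJ)$. The matrix $NM^{-1}+\eta C_\cJ$ exceeds $NM'^{-1}+\eta C_\cJ$ by a positive semidefinite matrix of rank $r$. So the ratio of their determinants is at most $N^{2r}$, and Fact \ref{fact:gauss}(a) gives
\begin{equation}\label{eq:theta}
\Theta(NM'^{-1}+\eta C_\cJ)\le N^{3r}\,\Theta(NM^{-1}+\eta C_\cJ)\le N^{3r}\,\Theta(NM^{-1}).
\end{equation}

\emph{Step 3: a random step is nearly reversible.} Draw $q=(w,u)\sim\cD_{Q(p)}$ and let $p'=p+q$. Call $q$ \emph{short} if $-\ln\rho_{Q(p)}(q)\le\nu^3$. By Fact \ref{fact:gauss}(c), this fails with probability at most $2d/\nu^3\le\nu^{-2}$. A short step satisfies
\[
\|q\|_{M'^{-1}}\le\|q\|_{P(p)}\le\eta .
\]
So each $t_i$ that occurs in $P$ changes by a factor within $1\pm\eta$. Hence $Q(p')$ lies between $(1-3\eta)Q(p)$ and $(1+3\eta)Q(p)$, and
\begin{equation}\label{eq:reverse}
\kappa(p,p')\le e^{3\eta\nu^3}(1-3\eta)^{-3d/2}\kappa(p',p)\le2\kappa(p',p).
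\end{equation}
By (\ref{eq:P}), we also have $Q(p')\preceq2\nu^{12}\theta^2M'^{-1}\preceq NM'^{-1}$. Fact \ref{fact:gauss}(d) and (\ref{eq:theta}) then give, for every short step,
\begin{equation}\label{eq:alpha}
\alpha(p')\le\frac{\Theta(NM'^{-1}+\eta C_\cJ)}{\Theta(NM'^{-1})}\le N^{3r}\,\frac{\Theta(NM^{-1})}{\Theta(NM'^{-1})}.
\end{equation}

\emph{Step 4: the step pays for $\cI$.} We claim that
\begin{equation}\label{eq:gain}
\E\big[E(p',M')\mid q\text{ short}\big]\le E(p,M')-\frac{\gamma|S|}{16\Lambda}+1 .
\end{equation}
Claim \ref{claim:short} handles $E^0$, so it remains to bound the terms $\psi_i$. A zero row has $\psi_i\equiv0$ and is not in $S$, so assume $a_i\ne0$. Freeze the numerator in $\psi_i$ by defining
\[
\tilde\psi_i(q)=\min\Big\{1,\frac1\ell\ln\frac{\omega_i'}{t_i(p+q)}\Big\}.
\]
Let $\sigma_i^2=a_i^\top Q(p)^{-1}a_i$ and $\zeta=\ip{a_i}{y+u}$. The variable $\zeta$ is a shifted rotation-invariant complex Gaussian. The mean of $1/|\zeta|$ is largest when the shift is zero, so $\E[1/|\zeta|]\le\sqrt\pi/\sigma_i$.

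For fixed $s\neq0$, the function $\ln(s^2+|\zeta|^2)$ is subharmonic in $\zeta\in\CC$. So for $w=0$, the function $\tilde\psi_i$ is a minimum of superharmonic functions of $\zeta$, and is itself superharmonic. This is the reason for taking $y$ complex. It follows that $\E\tilde\psi_i(0,u)\le\psi_i(p,M')$. Including $w$ changes $\ln t_i$ by at most $|\ip{a_i}w|/|\zeta|$, which has mean at most $\sqrt{\pi\eta/2}$ by Fact \ref{fact:gauss}(c). Since $\ell\ge2$,
\begin{equation}\label{eq:psi1}
\E\tilde\psi_i\le\psi_i(p,M')+\nu^{-2}\qquad\text{for every }i.
\end{equation}

For $i\in S^+$ we gain more. Here $\omega_i'^2\le2a_i^\top M'a_i\le2\nu^{12}\theta^2\sigma_i^2$ by (\ref{eq:P}). Since $t_i(p+q)\ge|\zeta|$, Jensen's inequality gives
\[
\E\tilde\psi_i\le\frac1\ell\ln\frac{\sqrt\pi\,\omega_i'}{\sigma_i}\le\frac{\ln(\nu^7\theta)}\ell .
\]
On the other hand $\psi_i(p,M')\ge\ln(\nu^8\theta)/\ell$, because $\nu^8\theta\le e^\ell$. Thus
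\begin{equation}\label{eq:psi2}
\E\tilde\psi_i\le\psi_i(p,M')-\frac1{8\Lambda}\qquad\text{for }i\in S^+.
\end{equation}

Finally we condition on the step being short. Short steps satisfy $\psi_i(p',M')\le\tilde\psi_i+\eta$. Every step satisfies $-\tilde\psi_i\le\|q\|_{M'^{-1}}$, and this norm has mean at most $(2d\nu^{-11})^{1/2}\le\eta$. Since $\psi_i\in[0,1]$, we obtain
\[
\E[\psi_i(p',M')\mid q\text{ short}]\le\E\tilde\psi_i+2\eta+\nu^{-2}.
\]
Summing over $i$, and using (\ref{eq:psi1}), (\ref{eq:psi2}) and $|S^+|\ge|S|/2$, proves (\ref{eq:gain}).

\emph{Step 5: conclusion.} By Claim \ref{claim:short}, $M'$ is admissible at $p'$ after every short step. Let $B=\gamma Kr+\gamma|S|/(16\Lambda)$. Jensen's inequality, (\ref{eq:gain}) and Lemma \ref{lem:rescale} give
\[
\int_{p'-p\text{ short}}\kappa(p,p')f(p')\,dp'\ \ge\ \frac{e^{-E(p,M)+B-1}}{2\,\Theta(NM'^{-1})}\ =\ \frac{e^{B-1}}2\cdot\frac{\Theta(NM^{-1})}{\Theta(NM'^{-1})}\,f(p).
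\]
Combine this with (\ref{eq:reverse}), (\ref{eq:alpha}) and $\phi_\cJ(p)\ge e^{-r}$ to get
\[
f(p)\le4e^{1+r-B}N^{3r}\,g_{T,\cI,\cJ}(p).
\]
Now $N^{3r}=e^{48\Lambda^2r}$, while $\gamma Kr=2000L^2\Lambda^2r$ and $r\ge\max\{1,|\cJ|\}$. Also
\[
\frac{\gamma|S|}{16\Lambda}\ge\frac{\gamma\Delta|\cI|}{512L\Lambda}\ge2\Lambda|\cI|.
\]
So the factor in front of $g_{T,\cI,\cJ}(p)$ is at most $\nu^{-1-2|\cI|-2|\cJ|}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fragile}]
If $p$ has a maximizer with $E>\nu$, then $e^{-E}\le e^{-\nu/2}e^{-\|p\|^2/(2R^2)}$. By Lemma \ref{lem:mass}, such points have probability at most
\[
e^{-\nu/2}\,W/Z\le\exp\big(-\nu/2+32d\Lambda^2+n+5Kd\big)\le1/\nu .
\]
By Lemma \ref{lem:transport}, every other fragile point satisfies
\[
f(p)\le\frac2\nu\,\E_T\sum_{\cI,\cJ}\nu^{-2|\cI|-2|\cJ|}\,g_{T,\cI,\cJ}(p).
\]
The law of $T$ does not depend on $p$. By (\ref{eq:gmass}), the integral of the right side over $G$ is at most $\frac2\nu\big(\sum_{j\ge0}\nu^{-j}\big)^2Z\le3Z/\nu$.
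\end{proof}

\subsection{Utility analysis}\label{sec:utility}

\begin{prop}\label{prop:utility}
With probability at least $1-\beta$, the output of Algorithm \ref{alg:main} violates at most $\OPT_R+6Kd$ constraints.
\end{prop}

\begin{proof}
Every violated constraint has $c_i=1$, so $E(p,M)\ge\gamma\viol(x)+\|p\|^2/R^2$. By Lemma \ref{lem:mass}, the failure probability is at most
\[
e^{-\gamma(\OPT_R+6Kd)}\,W/Z\le e^{-\gamma Kd}N^{2d}=e^{-(2000L^2-32)\Lambda^2d}\le\beta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mass}]
The inequality $Z\le W$ holds because $E\ge\|p\|^2/R^2$.

\emph{Upper bound on $W$.} Let $M$ be admissible at $p$. A row with $\omega_i>\sqrt d\,UR$ has $a_ia_i^\top/\omega_i^2\preceq R^{-2}I$. Take a spanner of the vectors $a_i/\omega_i$ of the other rows. Let $\cJ$ list its indices with $\omega_i$ rounded up to a power of two. Then $|\cJ|\le d$ and $\phi_\cJ(p)\ge e^{-d}$. By Cauchy--Schwarz,
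\[
M^{-1}\preceq H\preceq\frac{n+1}{R^2}I+4nd\,C_\cJ\preceq\nu^5Q_\cJ,\qquad\text{where }Q_\cJ=\eta\Big(\frac I{2R^2}+C_\cJ\Big).
\]
Fact \ref{fact:gauss}(a) gives $\Theta(NM^{-1})\ge(N\nu^5)^{-3d/2}\Theta(Q_\cJ)$. So the integrand of $W$ is at most
\[
e^d(N\nu^5)^{3d/2}\sum_{|\cJ|\le d}\frac{\rho_{\eta I/(2R^2)}(p)\,\phi_\cJ(p)}{\Theta(Q_\cJ)}.
\]
Each term of the sum has integral at most $1$ by Fact \ref{fact:gauss}(b). There are at most $2\nu^d$ terms, so $W\le N^{2d}$.

\emph{Lower bound on $Z$.} Let $x^\star$ attain $\OPT_R$, and put $p^\star=(x^\star,0)$. At this point, let $M$ minimize the function $F_K$ of (\ref{eq:F}) over all $X\succ0$. A minimizer exists because $F_K\to\infty$ as an eigenvalue tends to $0$ or $\infty$. The gradient vanishes there, so $\mu(p^\star,M)=KI$ and all deficits are zero. Each satisfied constraint has $c_i=1-t_i^2/\omega_i^2$. By (\ref{eq:trace}),
\[
\tr M\le KdR^2\qquad\text{and}\qquad E^0(p^\star,M)\le\gamma(\OPT_R+Kd)+1 .
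\]
Suppose $\|q\|_{M^{-1}}\le\eta$. By Claim \ref{claim:short}, $M$ is admissible at $p^\star+q$. At that point $\sum_i\psi_i\le2\sum_i(1-t_i^2/\omega_i^2)\le2\tr\mu\le3Kd$. Hence
\[
E(p^\star+q,M)\le\gamma(\OPT_R+4Kd)+2.
\]
By Fact \ref{fact:gauss}(c), such $q$ have probability at least $\frac12$ under $\cD_{NM^{-1}}$. Since $\rho\le1$, they form a set of measure at least $\Theta(NM^{-1})/2$. Therefore $Z\ge\frac12e^{-\gamma(\OPT_R+4Kd)-2}\ge e^{-\gamma(\OPT_R+5Kd)}$.
\end{proof}

\subsection{Putting it all together}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Run Algorithm \ref{alg:main} with $R=(d+1)^2U_0$. Apply Fact \ref{fact:size} to the constraints satisfied by an optimal point. This shows $\OPT_R=\OPT$. Since $\log(2UR)=O(d\log(2dU))$, we have $Kd=O(dL^4\Lambda^2/\epsilon)=O(\Gamma)$. Propositions \ref{prop:privacy} and \ref{prop:utility} complete the proof.
\end{proof}

\section{Real Variables, Public Constraints and Objectives}\label{sec:mixed}

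With real variables, the feasible region may have zero margin and contain no point of a given grid. The algorithms of \cite{KMM25,ENNV25} handle zero margin by relaxing the constraints and then privately identifying the tight ones. We also relax the constraints, but we restore exactness by a rounding step that does not look at the data.

\subsection{Proof of Theorem \ref{thm:mixed}}

Write $x=(x',x'')\in\Z^m\times\R^{d-m}$, and split $a_i=(a_i',a_i'')$ in the same way. Let $k_0=(3dU)^d$ and $k_1=2dUk_0$. Replace constraint $i$ by
\[
k_1\ip{a_i'}{z'}+\ip{a_i''}{z''}\le k_1b_i+dU,\qquad z\in\Z^d .
\]
If $x$ satisfies constraint $i$, then $z=(x',\lfloor k_1x''\rfloor)$ satisfies its replacement. So the optimum does not increase. The new entries have $O(d\log(2dU))$ bits, which changes $\Gamma$ by a constant factor. Apply Theorem \ref{thm:main} to the new program to obtain $z$.

By Dirichlet's approximation theorem, there are an integer $1\le k\le k_0$ and an integer vector $v$ with $\|kz''/k_1-v\|_\infty\le1/(3dU)$. Output $(z',v/k)$. This is post-processing, so privacy is preserved. If $z$ satisfies the replacement of constraint $i$, then
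\[
k\ip{a_i'}{z'}+\ip{a_i''}v-kb_i\le\frac{k\,dU}{k_1}+\frac13\le\frac56 .
\]
The left side is an integer, so it is at most zero. Thus the output satisfies constraint $i$ exactly.

To enforce public constraints, add $n_0=\lceil(nd\log(2U)/(\epsilon\delta\beta))^{C_1}\rceil$ copies of each, where $C_1$ is a large constant. The additive error remains $O(\Gamma)$, and $n_0$ exceeds $n$ plus this error. The best point satisfying the public constraints has at most $n$ violations. So a successful run cannot violate a public constraint.\qed

\subsection{Proof of Corollary \ref{cor:opt}}

We first choose a target value, using the following theorem.

\begin{thm}[\cite{BNS13}]\label{thm:bns}
Consider a score of sensitivity $1$ on an ordered set of $k$ elements, and a public number $\tau\ge2^{O(\log^*k)}\epsilon^{-1}\log\frac1{\beta\delta}$. There is an $(\epsilon,\delta)$-DP algorithm with the following guarantee. If the score is quasi-concave and its maximum is at least $\tau$, then with probability at least $1-\beta$ the algorithm returns an element of score at least $\tau/2$.
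\end{thm}

Take $k=2dU^2+1$ and a valid $\tau=O(\Gamma)$. For an integer $\lambda$, let
\[
v(\lambda)=\min\big(\{2\tau\}\cup\{\viol(x):x\in\Z^d\cap[-U,U]^d,\ \ip cx\ge\lambda\}\big).
\]
This function is nondecreasing and has sensitivity $1$. For a feasible program, $v(-dU^2)=0$ and $v(dU^2+1)=2\tau$. The score $\min\{2\tau-v(\lambda),\,v(\lambda+1)\}$ on $|\lambda|\le dU^2$ is quasi-concave. It is at least $\tau$ at the largest $\lambda$ with $v(\lambda)\le\tau$.

When the algorithm of Theorem \ref{thm:bns} succeeds, it returns a value $\lambda$ of positive score. Since $v(\lambda+1)>0$, the optimum is at most $\lambda$. Since $v(\lambda)<2\tau$, some integer point of the box with $\ip cx\ge\lambda$ violates fewer than $2\tau$ constraints. Now apply Theorem \ref{thm:mixed} with the box and $\ip cx\ge\lambda$ as public constraints. Enlarging $n$ and $U$ to cover them changes $\Gamma$ by a constant factor. Running both stages with parameters $(\epsilon/2,\delta/2,\beta/2)$ proves the corollary.\qed

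\begin{thebibliography}{BGSUZ21}
\bibitem[AK08]{AK08} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.}, 2008.
\bibitem[Ban93]{Ban93} W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. \emph{Math. Ann.}, 1993.
\bibitem[BGSUZ21]{BGSUZ21} G. Brown, M. Gaboardi, A. Smith, J. Ullman and L. Zakynthinou. Covariance-aware private mean estimation without private covariance estimation. \emph{NeurIPS}, 2021.
\bibitem[BNS13]{BNS13} A. Beimel, K. Nissim and U. Stemmer. Private learning and sanitization: pure vs.\ approximate differential privacy. \emph{RANDOM}, 2013.
\bibitem[BNSV15]{BNSV15} M. Bun, K. Nissim, U. Stemmer and S. Vadhan. Differentially private release and learning of threshold functions. \emph{FOCS}, 2015.
\bibitem[CLM+15]{CLM15} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. \emph{ITCS}, 2015.
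\bibitem[CZ26]{CZ26} D. Chu and R. Zhang. Row-private symmetric cone programming: scale-efficient algorithm and lower bound. arXiv:2611.40177, 2026.
\bibitem[ENNV25]{ENNV25} A. Ene, H. L. Nguyen, T. D. Nguyen and A. Vladu. Solving linear programs with differential privacy. \emph{RANDOM}, 2025. arXiv:2507.10946.
\bibitem[ENNV26]{ENNV26} A. Ene, H. L. Nguyen, T. D. Nguyen and A. Vladu. An improved rescaled perceptron algorithm for differentially private linear programming. arXiv:2612.27201, 2026.
\bibitem[For02]{For02} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. Syst. Sci.}, 2002.
\bibitem[FT87]{FT87} A. Frank and \'E. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. \emph{Combinatorica}, 1987.
\bibitem[HRRU14]{HRRU14} J. Hsu, A. Roth, T. Roughgarden and J. Ullman. Privately solving linear programs. \emph{ICALP}, 2014.
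\bibitem[KMM+25]{KMM25} H. Kaplan, Y. Mansour, S. Moran, U. Stemmer and N. Tur. On differentially private linear algebra. \emph{STOC}, 2025.
\bibitem[KMST20]{KMST20} H. Kaplan, Y. Mansour, U. Stemmer and E. Tsfadia. Private learning of halfspaces: simplifying the construction and reducing the sample complexity. \emph{NeurIPS}, 2020.
\bibitem[KT91]{KT91} J. T. Kent and D. E. Tyler. Redescending M-estimates of multivariate location and scatter. \emph{Ann. Statist.}, 1991.
\bibitem[KT26]{KT26} D. Karni and E. Tsfadia. Private component-by-component learning. arXiv:2610.05102, 2026.
\bibitem[MT07]{MT07} F. McSherry and K. Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem[MY26]{MY26} S. Moran and C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.
\bibitem[NTY25]{NTY25} K. Nissim, E. Tsfadia and C. Yan. Differentially private quasi-concave optimization: bypassing the lower bound and application to geometric problems. arXiv:2504.19001, 2025.
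\bibitem[Pei36]{Pei36} R. Peierls. On Ising's model of ferromagnetism. \emph{Proc. Cambridge Philos. Soc.}, 1936.
\bibitem[RS17]{RS17} O. Regev and N. Stephens-Davidowitz. An inequality for Gaussians on lattices. \emph{SIAM J. Discrete Math.}, 2017.
\bibitem[Sch86]{Sch86} A. Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem[Tro12]{Tro12} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\end{thebibliography}

\appendix

\section{Missing Proofs from Section \ref{sec:prelim}}\label{app:gauss}

\begin{proof}[Proof of Fact \ref{fact:gauss}]
Let $\vartheta(B)=\sum_{w\in\Z^d}e^{-w^\top Bw}$, so that $\Theta(Q)=\vartheta(Q/\eta)\,\pi^d/\det Q$. For $v\in\R^d$, Poisson summation gives
\[
\sum_{w\in\Z^d}e^{-(w-v)^\top B(w-v)}=\frac{\pi^{d/2}}{\sqrt{\det B}}\sum_{k\in\Z^d}e^{-\pi^2k^\top B^{-1}k}\cos(2\pi\ip kv).
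\]
At $v=0$ this shows that $\sqrt{\det B}\,\vartheta(B)$ is nondecreasing in $B$. Since $\vartheta$ is nonincreasing, (a) follows. The formula also shows that the left side is largest at $v=0$. Completing the square gives (b).

For (c), let $w$ have probability proportional to $e^{-w^\top Bw}$. The same maximum property gives $\E e^{\ip\xi w}\le e^{\xi^\top B^{-1}\xi/4}$ for all $\xi$. Hence $\E ww^\top\preceq(2B)^{-1}$. Take $B=Q/\eta$. The real and imaginary parts of $u$ are independent with law $N(0,Q^{-1}/2)$, and (c) follows.

For (d), the factor $\det Q/\det(Q+C)$ is nondecreasing in $Q$. For the lattice factor we need
\[
\vartheta(B+C_1)\,\vartheta(B+C_2)\le\vartheta(B)\,\vartheta(B+C_1+C_2)\qquad\text{for }C_1,C_2\succeq0 .
\]
This says that $e^{-w^\top C_1w}$ and $e^{-w^\top C_2w}$ have nonnegative covariance. Each is a Gaussian average of the functions $\cos\ip\xi w$, so it suffices to treat two cosines. We follow \cite{RS17}. Let $w'$ be an independent copy of $w$, and let $h(v)=\sin(\ip{\xi_1}v/2)\sin(\ip{\xi_2}v/2)$. The formula for a difference of cosines gives
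\[
\operatorname{Cov}\big(\cos\ip{\xi_1}w,\cos\ip{\xi_2}w\big)=2\,\E\big[h(w+w')\,h(w-w')\big].
\]
The map $(w,w')\mapsto(w+w',w-w')$ is a bijection onto the pairs that are congruent modulo $2$. By the parallelogram law, $w+w'$ and $w-w'$ are independent and identically distributed given their common residue. So the expectation is an average of squares, and is nonnegative.
\end{proof}

\section{The Lower Bound}\label{app:lower}

Let $k=\lfloor1/\epsilon\rfloor$ and $\delta\le\epsilon/30$. For $\sigma\in\{0,1\}^d$, form a feasible program with $n=dk$ constraints. It contains $k$ copies of $x_j\ge1$ if $\sigma_j=1$, and $k$ copies of $x_j\le0$ otherwise.

Fix $j$ and all other bits of $\sigma$. For $\sigma_j\in\{0,1\}$, let $v_{\sigma_j}$ be the probability that a given $(\epsilon,\delta)$-DP mechanism violates the constraints on $x_j$. The two inputs differ by $2k$ additions and removals. Group privacy, applied to the event $x_j\ge1$, gives
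\[
1-v_1\le e^2v_0+2ke^2\delta\le e^2v_0+\tfrac12 .
\]
Thus $v_0+v_1\ge1/(2e^2)$. For uniformly random $\sigma$, the expected number of violated constraints is at least $dk/(4e^2)=\Omega(d/\epsilon)$.

\end{document}
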